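\documentclass[11pt]{article}
\usepackage[a4paper,margin=0.9in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\Gc}{\Gamma_{\mathrm{c}}}
\newcommand{\Ga}{\Gamma_{\mathrm{abs}}}
\newcommand{\Gr}{\Gamma_{\mathrm{refl}}}
\newcommand{\Qc}{Q_{\mathrm{c}}}
\newcommand{\Cq}{C_{\mathrm{q}}}
\newcommand{\Cv}{C_{\mathrm{v}}}
\newcommand{\Ccl}{C_{\mathrm{cl}}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\dist}{dist}
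\DeclareMathOperator{\tr}{tr}

\title{An Elementary Convergence Proof for a Monotone Meshfree\\ HJB Scheme on Polygons at a Prescribed Density}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Wang and Peng proved that their monotone meshfree scheme for the Hamilton--Jacobi--Bellman (HJB) equation of a mean field game converges, at a prescribed continuous density, on planar polygons with reflecting walls and absorbing exits. The diffusion is a positive constant. The Hamiltonian is convex, grows at most quadratically and obeys a structure condition. The stencil radii are sufficiently large multiples of the fill distance, and the convergence is locally uniform away from the vertices and the terminal time. We give a shorter, self-contained proof of the whole theorem under their hypotheses, including the existence of the rows and the uniqueness of the limit. The wall condition follows from the sign of the error made by folding a ghost point. Comparison follows from two facts: supersolutions have a common lower bound, and extrapolating a supersolution away from a subsolution gives a supersolution. The proof uses neither the Crandall--Ishii theorem, nor M-matrix theory, nor the convergence of policy iteration.
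\end{abstract}

\tableofcontents

\section{Introduction}

In a mean field game \cite{HMC,LL07}, the value function of an agent solves a backward Hamilton--Jacobi--Bellman (HJB) equation whose coefficients depend on the density of the population. For a crowd in a building, the domain is a polygon, usually with re-entrant corners. Walls give a Neumann condition and exits give a Dirichlet condition. Wang and Peng \cite{WP} discretize this equation on a scattered cloud with nonnegative weights, adding mirror images of the nodes behind the walls. Their main result \cite[Thm.~4.4]{WP} says that the rows can be built and that, when the density is prescribed, the discrete solutions converge away from the vertices to the unique bounded viscosity solution.

The method of Barles and Souganidis \cite{BS} reduces such a statement to a comparison principle for the limit problem. On smooth domains this principle can be quoted, as it is for the reflection schemes of Calzola, Carlini, Dupuis and Silva \cite{CCDS} and of Xu and Yue \cite{XY}. With corners and mixed conditions it has to be proved, and for some degenerate equations it is false \cite{JS}.

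The only earlier proof of the theorem known to us is the original one, which occupies Appendices A.1--A.3, B.1--B.5 and B.7--B.12 of \cite{WP}. We keep its use of half-relaxed limits and replace the steps listed in Table~\ref{tab:proofs}. No result of \cite{WP} and no theorem on viscosity solutions is assumed. Beyond calculus, we use Farkas' lemma, the Arzel\`a--Ascoli theorem and uniform approximation by trigonometric polynomials.

\begin{table}[htbp]
\centering\footnotesize
\caption{The steps of the two proofs.}\label{tab:proofs}
\begin{tabular}{p{0.16\textwidth}p{0.42\textwidth}p{0.33\textwidth}}
\toprule
Step & In \cite{WP} & Here\\
\midrule
Mirror weights & selection of points by a case analysis on sectors & one ring and one quadratic inequality\\
Copy sources & a walk through the cloud, by type of vertex & connectedness of a sector\\
Discrete solution & M-matrices and Howard's iteration & a largest subsolution in a box\\
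Wall condition & singular expansion of a mirror row, obliqueness & the sign of a fold\\
Data & separate arguments for the terminal time and for each inequality at the exits & one barrier\\
Comparison & Crandall--Ishii theorem, frozen normal, and a barrier built from a heat-smoothed layer potential & extrapolation, and a maximum principle for the heat equation\\
\bottomrule
\end{tabular}
\end{table}

\paragraph{Contributions of this note.}
\begin{enumerate}
\item \textbf{Mirror rows need no expansion.} A test function with positive outward derivative is larger at a ghost than at its source. A mirror row therefore yields the same inequality as an interior row, and the obliqueness constraint of \cite{WP} plays no part in the limit.
\item \textbf{Comparison is a lower bound.} If $u$ is a subsolution and $v$ a supersolution, then $v+\mu(v-u)$ is a supersolution for every $\mu>0$. All bounded supersolutions lie above one constant, so $u\le v$. The variables are doubled only locally, and the corners are met only in a problem for the heat equation.
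\item \textbf{Harmonic polynomials replace the theorem on sums.} The equation sees only the trace of the Hessian. We prove the corresponding weak form of that theorem directly, without Alexandrov's theorem or Jensen's lemma.
\item \textbf{A shorter construction of the rows.} At a node close to a wall and away from the vertices, any nonnegative Laplacian weights on a thin ring of radius fifteen local fill distances satisfy the obliqueness constraint.
\end{enumerate}

Several ingredients are borrowed. The logarithmic barrier at a vertex, the use of the Hopf--Cole transform for this problem and the covering of a ball by reflected nodes come from \cite{WP}. The cone criterion for positive stencils is Seibold's \cite{Seibold}. Deriving an inequality for a weighted difference of $u$ and $v$ by convexity is the method of Da Lio and Ley \cite{DL}, and \cite{WP} uses the same weights. Arguments based on the sign of a reflection term are familiar on smooth domains \cite{GL,CCDS}. Lemma~\ref{lem:sum} is a weak form of the Crandall--Ishii theorem \cite[Thm.~3.2]{CIL}. Our proof of it combines a sup-convolution \cite{LL86} with a blow-up at both points of the doubling. At first order, such blow-ups are due to Forcadel, Imbert and Monneau \cite{FIM}, who build on Lions and Souganidis \cite{LS}.

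\section{Formulation at a prescribed density}\label{sec:problem}

Let $\Omega\subset\R^2$ be a bounded Lipschitz domain whose boundary consists of finitely many segments. The boundary is the disjoint union of a relatively open exit $\Ga$ and a wall $\Gr$. The corners of $\Omega$ and the junctions $\Gr\cap\overline{\Ga}$ are assumed to form a finite set $\Gc$ of \emph{vertices}. A \emph{side} is a component of $\partial\Omega\setminus\Gc$. It is an open segment contained in $\Ga$ or in $\Gr$, with a constant outward normal $\nu$.

Fix $T,\sigma>0$ and a density $m\in C([0,T]\times\overline\Omega)$, and write
\[
z=(t,x),\qquad \tau=T-t,\qquad D=\sigma^2/2,\qquad \cP=-\partial_t-D\Delta .
\]
The symbols $\nabla$ and $\Delta$ refer to $x$. We abbreviate the drift $b(x,m(t,x),\alpha)$ to $b(z,\alpha)$, and likewise for the running cost $\cL$. The control set $\cA$ is a nonempty closed subset of a Euclidean space. Either it is compact, or $\cL/(1+|b|)\to\infty$ as $|\alpha|\to\infty$. With
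\[
H(z,p):=\sup_{\alpha\in\cA}\{-p\cdot b(z,\alpha)-\cL(z,\alpha)\},
\]
the problem is
\begin{equation}\label{eq:hjb}
\begin{gathered}
\cP u+H(z,\nabla u)=0\ \text{ in }[0,T)\times\Omega,\\
\partial_\nu u=0\ \text{ on }\Gr,\qquad u=g_{\mathrm{exit}}\ \text{ on }\Ga,\qquad u(T,\cdot)=g_T .
\end{gathered}
\end{equation}
It is posed on the relatively open subset
\[
\Qc:=\bigl([0,T]\times(\overline\Omega\setminus\Gc)\bigr)\setminus\bigl(\{T\}\times\overline{\Ga}\bigr)
\]
of $[0,T]\times\overline\Omega$. A point of $\Qc$ is a \emph{wall point} if $x\in\Gr$. The \emph{data set} $\Sigma$ consists of the points of $\Qc$ with $t=T$ or $x\in\Ga$. These two parts are disjoint and closed in $\Qc$, and we write $g$ for $g_T$ on the first and for $g_{\mathrm{exit}}$ on the second.

\paragraph{Solution concept.}
Let $w$ be upper semicontinuous on $\Qc$. A \emph{test function} for $w$ at $z\in\Qc$ is a function $\varphi$, of class $C^{1,2}$ near $z$ in $\R\times\R^2$, such that
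\[
w-\varphi\text{ has a local maximum on }\Qc\text{ at }z,\qquad
\partial_\nu\varphi(z)>0\ \text{ if $z$ is a wall point.}
\]
We say that $\cP w\le f(z,\nabla w)$ \emph{holds at} $z$ if $\cP\varphi(z)\le f(z,\nabla\varphi(z))$ for every such $\varphi$. Adding $|\cdot-z|^4$ to $\varphi$, we may always assume that the maximum is strict.

\begin{definition}[Subsolutions and supersolutions]\label{def:solution}
A bounded upper semicontinuous function $u$ on $\Qc$ is a \emph{subsolution} if $\cP u\le-H(z,\nabla u)$ holds at every point, except possibly at the points of $\Sigma$ where $u\le g$. A bounded lower semicontinuous function $v$ is a \emph{supersolution} if $w=-v$ satisfies $\cP w\le H(z,-\nabla w)$ at every point, except possibly at the points of $\Sigma$ where $v\ge g$. A \emph{bounded viscosity solution} is both.
\end{definition}

For $t<T$, including $t=0$, these are the relaxed conditions of \cite[Sec.~7]{CIL} adopted in \cite{WP}. At $t=T$, \cite{WP} imposes the data pointwise. Lemma~\ref{lem:data} shows that the two definitions agree.

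\section{The meshfree scheme}\label{sec:scheme}

This section recalls the scheme of \cite{WP}, with the constants of its convergence theorem.

\subsection{Cloud and stencil quantities}

The cloud is a finite set $\mathcal X_h=\{x_i\}\subset\Omega\cup\Ga$. A point $y$ is \emph{visible} from $x_i$ if the open segment between them lies in $\Omega$. An interior node $x_i$ has a radius $\delta_i$, and its \emph{pool} consists of the visible nodes in $B(x_i,\delta_i)$, including $x_i$. Its local fill distance $h_i>0$ enters only through the following property:
\begin{equation}\label{eq:fill}
\text{every visible point of }B(x_i,\delta_i)\cap\Omega\text{ is within distance }h_i\text{ of the pool.}
\end{equation}
Put $h:=\max_ih_i$. A family of clouds has \emph{local support} if $c_\delta h\le\delta_i\le C_\delta h$ with fixed constants, and $\sup_{x\in\Omega}\dist(x,\mathcal X_h)\to0$ as $h\to0$.

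Let $\rho:=1/\sin(\pi/8)$, so that $2<\rho<3$, and let $\theta_0:=2\pi/N_{\mathrm{sec}}$ for an integer $N_{\mathrm{sec}}\ge4$. The parameters of the construction satisfy
\begin{equation}\label{eq:constants}
c_\delta\ge\rho+1,\quad \kappa c_\delta\ge\rho+1,\quad \pi/4\le\omega<\theta_0,\quad \theta_0+\omega\le\theta_+<\pi,\quad 0<\gamma_0\le1,
\end{equation}
and
\begin{equation}\label{eq:wallradius}
\delta_i\ge\bigl(1+1/\sin(\pi/48)\bigr)h_i\qquad\text{whenever }B(x_i,\delta_i)\text{ meets }\Gr .
\end{equation}
The factor in \eqref{eq:wallradius} exceeds $1+48/\pi>16$. The \emph{cells} at $x_i$ are the $N_{\mathrm{sec}}$ closed sectors of aperture $\omega$, with bisectors at the angles $(j+\frac12)\theta_0$, in the annulus $(\rho-1)h_i\le|y-x_i|\le(\rho+1)h_i$.

\subsection{Row construction}

A stencil at $x_i$ consists of points $y_k=x_i+\xi_k\neq x_i$, each with a \emph{source} $x_{j(k)}$ in the pool. Either $y_k$ is its source, or it is a \emph{ghost}, the mirror image of its source in the line of a reflecting side within distance $\kappa\delta_i$ of $x_i$. \emph{Laplacian weights} are numbers $L_k$ with
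\begin{equation}\label{eq:moments}
L_k\ge0,\qquad \sum_kL_k\xi_k=0,\qquad \sum_kL_k\xi_k\xi_k^{\top}=2\,\mathrm{Id}.
\end{equation}
In particular $\sum_kL_k|\xi_k|^2=4$. In \cite{WP} a quadratic program selects the weights, and any feasible choice will do here.

A \emph{fan} takes one ray $\xi_k$ from each cell. It is \emph{complete} if the cones between consecutive rays cover the plane and have apertures in $(0,\theta_+]$. A drift $b=b(z,\alpha)$ is then decomposed along the two rays that enclose it:
\begin{equation}\label{eq:fan}
b=\sum_k\lambda_k^\alpha\xi_k,\qquad \lambda_k^\alpha\ge0,\qquad \sum_k\lambda_k^\alpha|\xi_k|\le\frac{|b|}{\cos(\theta_+/2)} .
\end{equation}
The bound follows by projecting on the bisector of the two rays.

\begin{definition}[Row types]\label{def:rows}
An interior node $x_i$ takes the first type in this list whose condition holds.
\begin{itemize}
\item[(P)] The pool carries a complete fan and Laplacian weights.
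\item[(D)] The side nearest to $x_i$ is an exit, at distance at most $\kappa\delta_i$.
\item[(R)] A reflecting side is within distance $\kappa\delta_i$, and the pool and its ghosts carry a complete fan and Laplacian weights that satisfy the \emph{obliqueness constraint}
\begin{equation}\label{eq:oblique}
2\delta_i\sum_{y_k\text{ ghost}}L_ks_k\ge\gamma_0 .
\end{equation}
Here $s_k$ is the distance from $y_k$ to its mirror line. A ghost of $x_i$ itself may be a ray of the fan, but has $L_k=0$.
\item[(X)] Otherwise the node is \emph{refused}.
\end{itemize}
Nodes of types (P) and (R) are called \emph{dynamic}. Nodes on $\Ga$ are treated like those of type (D).
\end{definition}

\begin{proposition}[Constructibility]\label{prop:rows}
Assume local support, \eqref{eq:constants} and \eqref{eq:wallradius}. There are $\Cv,\Ccl>0$ such that, for all small $h$, no interior node at distance at least $\Cv h$ from $\Gc$ is refused, and every refused node is within $\Ccl h$ of a dynamic node.
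\end{proposition}

The proof, in Appendix~\ref{app:rows}, takes the fan from a ring of radius $\rho h_i$ and the mirror weights from a ring of radius $15h_i$.

\subsection{Discrete HJB system}

Let $\Delta t=T/N_t$ and $t_n=n\Delta t$. For each refused node $x_i$, choose a dynamic node $x_{\iota(i)}$ within $\Ccl h$. The scheme is the system $F_i^n(U)=0$, $0\le n\le N_t$. A \emph{data row} $F_i^n(U):=U_i^n-g_{h,i}^n$ is used when $n=N_t$, and at the nodes of type (D) or on $\Ga$. For $n<N_t$, a refused node has the \emph{copy row} $F_i^n(U):=U_i^n-U_{\iota(i)}^n$, and a dynamic node has the row
\begin{equation}\label{eq:scheme}
F_i^n(U):=\frac{U_i^n-U_i^{n+1}}{\Delta t}
+\sup_{\alpha\in\cA}\Bigl\{\sum_k(DL_k+\lambda_k^\alpha)\bigl(U_i^n-U_{j(k)}^n\bigr)-\cL(t_{n+1},x_i,\alpha)\Bigr\},
\end{equation}
where $\lambda^\alpha$ decomposes $b(t_{n+1},x_i,\alpha)$. Thus a ghost is \emph{folded}: it is given the value at its source.

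\section{Comparison and convergence at a prescribed density}\label{sec:main}

\paragraph{Standing hypotheses.}
We keep the labels of \cite{WP}. The hypothesis (H3) of that paper, on the rows, is supplied by Proposition~\ref{prop:rows}.
\begin{itemize}
\item[(H1)] \emph{Data.} The function $g_T$ is continuous on $\overline\Omega$, and $\max_i|g_{h,i}^{N_t}-g_T(x_i)|\to0$. The function $g_{\mathrm{exit}}$ is bounded and continuous on $[0,T)\times\Ga$. The values $g_{h,i}^n$ with $n<N_t$ are uniformly bounded, and tend to $g_{\mathrm{exit}}(z)$ when $(t_n,x_i)\to z\in[0,T)\times\Ga$ under refinement.
\item[(H2)] \emph{Controls.} The functions $b$ and $\cL$ are continuous. For a $C^{1,2}$ function $\varphi$ with bounded gradient, the suprema in $H(z,\nabla\varphi)$ and in \eqref{eq:scheme} with $U_i^n=\varphi(t_n,x_i)$ are attained in a compact subset of $\cA$ that does not depend on the discretization.
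\item[(H4)] \emph{Growth and structure.} For some constants $\Cq>0$, $L_H\ge0$ and a modulus $\omega_H$,
\[
H(z,p)\le\Cq(1+|p|^2),\qquad H(z,p)-H(z',p)\le\omega_H(|z-z'|)+L_H|z-z'|\,|p| .
\]
\end{itemize}
These are assumed from now on, together with the hypotheses of Proposition~\ref{prop:rows}, and $h$ is small. The Hamiltonian is convex in $p$ by its definition, and so it is continuous by (H4). Fixing one control gives $H\ge-C(1+|p|)$. After enlarging $\Cq$ we therefore have, for some $C_0$,
\begin{equation}\label{eq:bounds}
|H(z,p)|\le\Cq(1+|p|^2),\qquad |g|\le C_0,\qquad |g_{h,i}^n|\le C_0 .
\end{equation}

The first two statements concern the scheme. They are proved in Appendices~\ref{app:discrete} and~\ref{app:limits}.

\begin{proposition}[Solvability and stability]\label{prop:discrete}
The scheme has exactly one solution, and $|U_i^n|\le C_0+\Cq T$.
\end{proposition}

For $z\in\Qc$, let $\overline u(z)$ and $\underline u(z)$ be the upper and lower limits of $U_i^n$ as $(h,\Delta t)\to0$ and $(t_n,x_i)\to z$. The grid points become dense, so these functions are bounded and $\underline u\le\overline u$. They are upper and lower semicontinuous, respectively.

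\begin{proposition}[Half-relaxed limits]\label{prop:limits}
The function $\overline u$ is a subsolution and $\underline u$ is a supersolution.
\end{proposition}

The next three statements concern only the problem \eqref{eq:hjb}. In them, $u$ is any subsolution and $v$ is any supersolution. They are proved in Appendices~\ref{app:data}--\ref{app:extra}.

\begin{lemma}[Attainment of the data]\label{lem:data}
On $\Sigma$ we have $u\le g\le v$.
\end{lemma}

\begin{proposition}[Lower bound]\label{prop:lower}
On $\Qc$ we have $v\ge-C_0-\Cq T$.
\end{proposition}

\begin{proposition}[Extrapolation]\label{prop:extra}
For every $\mu>0$, the function $v+\mu(v-u)$ is a supersolution.
\end{proposition}

\begin{theorem}[Convergence on polygons; {\cite[Thm.~4.4]{WP}}]\label{thm:main}
In the setting of Section~\ref{sec:problem}, assume \textup{(H1)}, \textup{(H2)} and \textup{(H4)}. Let the clouds have local support, and let \eqref{eq:constants} and \eqref{eq:wallradius} hold. Then there are $\Cv,\Ccl>0$ with the following properties.
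\begin{enumerate}
\item[(i)] For all small $h$, each interior node with $\dist(x_i,\Gc)\ge\Cv h$ is of type \textup{(P)}, \textup{(D)} or \textup{(R)}, each refused node has a dynamic node within $\Ccl h$, and the scheme has a unique solution $U$ for every $\Delta t$.
\item[(ii)] Problem \eqref{eq:hjb} has exactly one bounded viscosity solution $u$ on $\Qc$.
\item[(iii)] As $(h,\Delta t)\to0$, we have $U_i^n-u(t_n,x_i)\to0$ uniformly on compact subsets of $\Qc$. In particular, the convergence is locally uniform on $[0,T)\times(\overline\Omega\setminus\Gc)$.
\end{enumerate}
\end{theorem}

\begin{proof}
Part (i) is Propositions~\ref{prop:rows} and~\ref{prop:discrete}. For a subsolution $u$ and a supersolution $v$, Propositions~\ref{prop:extra} and~\ref{prop:lower} give
\[
v+\mu(v-u)\ge-C_0-\Cq T\qquad\text{for all }\mu>0 .
\]
Letting $\mu\to\infty$ gives $u\le v$, and hence uniqueness. By Proposition~\ref{prop:limits} it also gives $\overline u\le\underline u$. So $u:=\overline u=\underline u$ is a solution, and it is continuous. If (iii) failed on a compact set, the error would stay away from zero along a convergent sequence of grid points in that set. This contradicts $\overline u=\underline u=u$ at the limit point.
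\end{proof}

\begin{remark}[Hypotheses that are not needed]\label{rem:more}
In \cite{WP} each junction must lie inside a straight part of the boundary. We do not use this, so an exit may end at a corner. Moreover, \eqref{eq:wallradius} and \eqref{eq:oblique} occur only in Step~3 of Appendix~\ref{app:rows}. Suppose that \eqref{eq:oblique} is deleted from type (R) and that the ghost of the center may carry a Laplacian weight. Then Steps~1 and~2 there already produce the mirror rows, and Theorem~\ref{thm:main} holds for this modified scheme without \eqref{eq:wallradius}.
\end{remark}

\section{Conclusion}

The convergence theorem of \cite{WP} rests on the sign of a fold, the convexity of the Hamiltonian and the maximum principle for the heat equation. Our argument uses straight sides and a constant diffusion, which is the setting of that theorem. The comparison result in \cite[App.~B.11]{WP} also allows curved walls, and we have not reproved it in that generality. We obtain no rate, and we do not treat the coupled mean field iteration.

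\begin{thebibliography}{99}\small
\bibitem{BS} G.~Barles and P.~E.~Souganidis. Convergence of approximation schemes for fully nonlinear second order equations. \emph{Asymptotic Anal.} 4 (1991), 271--283.
\bibitem{CCDS} E.~Calzola, E.~Carlini, X.~Dupuis and F.~J.~Silva. A semi-Lagrangian scheme for Hamilton--Jacobi--Bellman equations with oblique derivatives boundary conditions. \emph{Numer. Math.} 153 (2023), 49--84.
\bibitem{CIL} M.~G.~Crandall, H.~Ishii and P.-L.~Lions. User's guide to viscosity solutions of second order partial differential equations. \emph{Bull. Amer. Math. Soc.} 27 (1992), 1--67.
\bibitem{DL} F.~Da Lio and O.~Ley. Uniqueness results for second-order Bellman--Isaacs equations under quadratic growth assumptions and applications. \emph{SIAM J. Control Optim.} 45 (2006), 74--106.
\bibitem{FIM} N.~Forcadel, C.~Imbert and R.~Monneau. Coercive Hamilton--Jacobi equations in domains: the twin blow-ups method. arXiv:2310.13467 (2023).
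\bibitem{GL} Y.~Giga and Q.~Liu. A billiard-based game interpretation of the Neumann problem for the curve shortening equation. \emph{Adv. Differential Equations} 14 (2009), 201--240.
\bibitem{HMC} M.~Huang, R.~P.~Malham\'e and P.~E.~Caines. Large population stochastic dynamic games: closed-loop McKean--Vlasov systems and the Nash certainty equivalence principle. \emph{Commun. Inf. Syst.} 6 (2006), 221--252.
\bibitem{JS} M.~Jensen and I.~Smears. On the notion of boundary conditions in comparison principles for viscosity solutions. arXiv:1703.07313 (2017).
\bibitem{LL86} J.-M.~Lasry and P.-L.~Lions. A remark on regularization in Hilbert spaces. \emph{Israel J. Math.} 55 (1986), 257--266.
\bibitem{LL07} J.-M.~Lasry and P.-L.~Lions. Mean field games. \emph{Jpn. J. Math.} 2 (2007), 229--260.
\bibitem{LS} P.-L.~Lions and P.~E.~Souganidis. Well-posedness for multi-dimensional junction problems with Kirchoff-type conditions. \emph{Rend. Lincei Mat. Appl.} 28 (2017), 807--816.
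\bibitem{Seibold} B.~Seibold. Minimal positive stencils in meshfree finite difference methods for the Poisson equation. \emph{Comput. Methods Appl. Mech. Engrg.} 198 (2008), 592--601.
\bibitem{WP} J.~Wang and L.~Peng. A monotone meshfree--particle method for mean field games on scattered point clouds. arXiv:2611.15132 (2026).
\bibitem{XY} H.~Xu and X.~Yue. A positivity-preserving expectation scheme for Hamilton--Jacobi--Bellman equations with oblique Robin boundary conditions. arXiv:2608.11936 (2026).
\end{thebibliography}

\appendix

\section{Discrete constructions}

\subsection{Proof of Proposition~\ref{prop:rows} (constructibility)}\label{app:rows}

\emph{Step 1: rings.} Let $R\ge\rho h_i$, and let a finite set $Y$ \emph{cover} the circle $|y-x_i|=R$, in the sense that every point of the circle is within $h_i$ of $Y$. Let $Y_R$ be the set of points of $Y$ within $h_i$ of the circle. A disc of radius $h_i$ centered on the circle is seen from $x_i$ under an angle at most $\pi/4$. So $Y_R$ meets every closed sector of aperture $\pi/4$ at $x_i$. If $R=\rho h_i$, it meets every cell. This gives a complete fan, since rays in consecutive cells make an angle in $[\theta_0-\omega,\theta_0+\omega]$.

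The set $Y_R$ also carries Laplacian weights, by the following argument of Seibold \cite[Thm.~9]{Seibold}. If \eqref{eq:moments} has no solution, Farkas' lemma gives a vector $a$ and a symmetric matrix $A$ with $\tr A<0$ and $a\cdot\xi+\xi^\top A\xi\ge0$ for all $\xi\in Y_R-x_i$. Choose orthonormal axes in which $A$ is diagonal, with its larger entry first, and in which $a$ has nonpositive components. For $\xi=(\xi',\xi'')\ne0$ in the sector $0\le\xi'\le\xi''$, we then have $a\cdot\xi+\xi^\top A\xi\le\frac12|\xi|^2\tr A<0$. This sector has aperture $\pi/4$, a contradiction.

\emph{Step 2: nodes away from the vertices.} Put $s:=\dist(x_i,\partial\Omega)$. If $s\ge\rho h_i$, the pool covers the circle of radius $\rho h_i$ by \eqref{eq:fill}. By Step~1,
\begin{equation}\label{eq:typeP}
\text{every interior node with }\dist(x_i,\partial\Omega)\ge\rho h_i\text{ is of type (P).}
\end{equation}
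The closures of two distinct sides $S,S'$ are disjoint or meet at a vertex at a nonzero angle. Hence $\dist(x,\Gc)\le C\max\{\dist(x,S),\dist(x,S')\}$ on $\overline\Omega$. We can therefore fix $\Cv$ so that, when $\dist(x_i,\Gc)\ge\Cv h$, the ball $B(x_i,(1+\kappa)\delta_i)$ contains no vertex and meets at most one side.

Let $x_i$ be such a node, with $s<\rho h_i$. Then $s<\min\{1,\kappa\}\delta_i$ by \eqref{eq:constants}, so one side cuts $B(x_i,\delta_i)$ in a chord and is within distance $\kappa\delta_i$. If that side is an exit, the node is of type (P) or (D). Suppose it is a wall. The part of the ball on the inner side of the chord is visible from $x_i$, and reflection moves any point beyond the chord closer to $x_i$. By \eqref{eq:fill}, the pool together with its ghosts covers every circle about $x_i$ of radius less than $\delta_i$. Step~1 with $R=\rho h_i$ gives a complete fan.

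\emph{Step 3: obliqueness.} At this node $\delta_i>16h_i$ by \eqref{eq:wallradius}. Since \eqref{eq:oblique} is invariant under scaling, take $h_i=1$. Step~1 with $R=15$ gives Laplacian weights on points with $14\le|\xi_k|\le16$. The ghost of $x_i$ is not one of them, because $2s<6$. From $\sum_kL_k|\xi_k|^2=4$ we get $\sum_kL_k\le1/49$.

Let $n_k\in[-16,16]$ be the component of $\xi_k$ along $-\nu$. The negative part $(s+n_k)^-$ equals $s_k$ at a ghost and $0$ at a pool node. Since $0\le16-n_k\le32$,
\[
32\,(s+n_k)^-\ge(s+n_k)(n_k-16).
\]
Multiply by $L_k$ and sum, using $\sum_kL_kn_k=0$, $\sum_kL_kn_k^2=2$ and $s<3$:
\[
2\delta_i\sum_{y_k\text{ ghost}}L_ks_k\ \ge\ 2-16s\sum_kL_k\ \ge\ 2-\frac{48}{49}\ >\ \gamma_0 .
\]
So the node is of type (P) or (R).

\emph{Step 4: copy sources.} At a vertex $x_c$, fix a small open circular sector $V\subset\Omega$ with apex $x_c$ on which $\dist(y,\partial\Omega)\ge c|y-x_c|$ for some $c>0$. Put
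\[
V_h:=\{y\in V:c|y-x_c|>(C_\delta+1)h\},\qquad E:=\{y\in V_h:\dist(y,\mathcal X_h)\le h\}.
\]
The set $V_h$ is connected and $E$ is closed in it. For small $h$, $E$ is nonempty because the nodes become dense. Let $y\in E$ and $|x_j-y|\le h$. Then $\dist(x_j,\partial\Omega)>C_\delta h$, so $B(x_j,\delta_j)\subset\Omega$, and $x_j$ is of type (P) by \eqref{eq:typeP}. This ball is a neighborhood of $y$, and by \eqref{eq:fill} each of its points is within $h$ of a node. So $E$ is open, and $E=V_h$. Hence a node of type (P) lies within $C'h$ of $x_c$, where $C':=1+(C_\delta+2)/c$. Take $\Ccl:=\Cv+C'$, with the smallest $c$ over the vertices. \qed

\subsection{Proof of Proposition~\ref{prop:discrete} (solvability and stability)}\label{app:discrete}

The supremum in \eqref{eq:scheme} is finite by \eqref{eq:fan} and the assumption on $\cA$. Each $F_i^n$ is thus a finite convex function of $U$, hence continuous. It is nonincreasing in every entry other than $U_i^n$.

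Consider the box $|U_i^n|\le B_n:=C_0+\Cq(T-t_n)$. If $U$ is in the box and $U_i^n=B_n$, then $F_i^n(U)\ge0$. This is clear for data and copy rows, and a dynamic row is at least $\Cq+H(t_{n+1},x_i,0)\ge0$. In the same way, all rows are nonpositive at the point $U_i^n\equiv-B_n$. The points of the box at which all rows are nonpositive therefore form a nonempty compact set. Take one with the largest sum of entries. If some $F_i^n(U)$ were negative, then $U_i^n<B_n$, and a small increase of $U_i^n$ would stay in the set. So $U$ is a solution.

Let $U$ and $V$ be solutions with $\max(U-V)>0$, and take a maximum point $(n,i)$ with $n$ as large as possible. Its row is not a data row. Replacing $i$ by $\iota(i)$ if necessary, we may assume that it is dynamic. Then $U_i^n-U_j^n\ge V_i^n-V_j^n$ for all $j$, and $U_i^n-U_i^{n+1}>V_i^n-V_i^{n+1}$. Hence $F_i^n(U)>F_i^n(V)$, which is impossible. \qed

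\section{Proofs for the HJB analysis}

\subsection{Proof of Proposition~\ref{prop:limits} (half-relaxed limits)}\label{app:limits}

Let $\varphi$ be a test function for $\overline u$ at $z_0=(t_0,x_0)$, the maximum being strict on a compact neighborhood $O$ of $z_0$ in $\Qc$. Take a sequence of discretizations that realizes $\overline u(z_0)$, and let $(t_n,x_i)$ maximize $U-\varphi$ over the grid points in $O$. By strictness, $(t_n,x_i)\to z_0$ and $U_i^n\to\overline u(z_0)$. Since $x_0\notin\Gc$, these rows are eventually not copy rows. If infinitely many are data rows, then $z_0\in\Sigma$ and $\overline u(z_0)=g(z_0)$ by (H1), and there is nothing to prove.

So let the rows be dynamic. They eventually read only grid points in $O$, and the maximum property gives $F_i^n(\varphi)\le F_i^n(U)=0$. By (H2), the supremum in $F_i^n(\varphi)$ may be taken over a fixed compact set $\cA_0$, which also contains a maximizer for $H(z_0,\nabla\varphi(z_0))$.

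For small $h$, a ghost can occur only if $z_0$ is a wall point, and it is then an image in the side through $x_0$. It is reached from its source by a step of length $O(h)$ in the direction $\nu$, and $\nu\cdot\nabla\varphi>0$ near $z_0$. Every stencil point, ghost or not, therefore satisfies
\begin{equation}\label{eq:fold}
\varphi(t_n,x_{j(k)})\le\varphi(t_n,y_k).
\end{equation}
It follows that
\begin{multline*}
\frac{\varphi(t_n,x_i)-\varphi(t_{n+1},x_i)}{\Delta t}\\
+\sup_{\alpha\in\cA_0}\Bigl\{\sum_k(DL_k+\lambda_k^\alpha)\bigl(\varphi(t_n,x_i)-\varphi(t_n,y_k)\bigr)-\cL(t_{n+1},x_i,\alpha)\Bigr\}\le0 .
\end{multline*}
We have $|\xi_k|=O(h)$. By Taylor's formula, \eqref{eq:moments} and \eqref{eq:fan}, the sum over $k$ tends to $-D\Delta\varphi(z_0)-b(z_0,\alpha)\cdot\nabla\varphi(z_0)$, uniformly on $\cA_0$. Hence $\cP\varphi(z_0)+H(z_0,\nabla\varphi(z_0))\le0$.

At a minimum of $\underline u-\varphi$, with $\partial_\nu\varphi(z_0)<0$ if $z_0$ is a wall point, the same steps apply with every inequality reversed, including \eqref{eq:fold}. \qed

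\subsection{Proof of Lemma~\ref{lem:data} (attainment of the data)}\label{app:data}

For a bounded upper semicontinuous $w$, define the Hopf--Cole transform $\cE w:=\exp\bigl(\Cq(w-\Cq\tau)/D\bigr)$. At each point of $\Qc$,
\begin{equation}\label{eq:hopf}
\cP w\le\Cq(1+|\nabla w|^2)\qquad\Longrightarrow\qquad\cP(\cE w)\le0 .
\end{equation}
Indeed, let $\psi$ be a test function for $\cE w$, shifted by a constant to equal $\cE w$ at the point. Then $\varphi:=(D/\Cq)\log\psi+\Cq\tau$ is a test function for $w$, and
\[
\cP\varphi=\frac{D}{\Cq}\,\frac{\cP\psi}{\psi}+\Cq(1+|\nabla\varphi|^2).
\]

Let $(W,G)$ be either $(\cE u,\cE g)$ or $(\cE(-v),\cE(-g))$. By \eqref{eq:bounds} and \eqref{eq:hopf}, $\cP W\le0$ holds everywhere, except possibly at the points of $\Sigma$ where $W\le G$. We must show that $W(z_0)\le G(z_0)$ for each $z_0=(t_0,x_0)\in\Sigma$.

If $t_0=T$, put $d:=\tau$. If $x_0\in\Ga$, put $d:=r-r^2$, where $r:=(x_0-x)\cdot\nu$. In both cases $d(z_0)=0$, $d\ge0$ near $z_0$ in $\Qc$, and $\cP d$ is a positive constant. Let $e:=\nu$ if $z_0$ is a wall point, and $e:=0$ otherwise. For small $\eps>0$, consider
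\[
\psi:=Kd+\eps^{-3}|z-z_0|^2+e\cdot(x-x_0)
\qquad\text{on the compact set }O:=\Qc\cap\overline B(z_0,\eps).
\]
Choose $K=K(\eps)>0$ so large that $\cP\psi>0$ on $O$. At any wall point of $O$ we have $\partial_\nu\psi=1$. Where $|z-z_0|=\eps$ we have $\psi\ge\eps^{-1}-\eps>\sup W$, while $(W-\psi)(z_0)>0$. So $W-\psi$ attains its maximum over $O$ at a point $z_\eps$ with $|z_\eps-z_0|<\eps$, and $\cP W\le0$ fails there. Hence $z_\eps\in\Sigma$ and
\[
W(z_0)\le W(z_\eps)-\psi(z_\eps)\le G(z_\eps)+\eps .
\]
Let $\eps\to0$ and use the continuity of $G$ on $\Sigma$. \qed

\subsection{Proof of Proposition~\ref{prop:lower} (lower bound)}\label{app:lower}

Put $W:=\cE(-v-C_0)$ and $N:=\sup W<\infty$. Then $W\le1$ on $\Sigma$ by Lemma~\ref{lem:data}, and $\cP W\le0$ on $\Qc\setminus\Sigma$ by \eqref{eq:hopf}. It suffices to show that $W\le1$.

\emph{Step 1: the exit at the terminal time.} Let $x_0\in\Ga\setminus\Gc$ and $r:=(x_0-x)\cdot\nu$. Choose $R$ so that $\overline B(x_0,R)$ meets $\partial\Omega$ only in the side through $x_0$. On $O:=\{z\in\Qc:|x-x_0|\le R\}$, put
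\[
\psi:=1+\frac{N}{R^2}\bigl(|x-x_0|^2+5D\tau\bigr)+N\sqrt{\frac{\eps}{\tau+\eps}}\,\exp\Bigl(-\frac{r^2}{4D(\tau+\eps)}\Bigr).
\]
The last term is a multiple of the one-dimensional heat kernel, so $\cP\psi=ND/R^2>0$. We have $\psi\ge1\ge W$ on $\Sigma\cap O$. We also have $\psi>N$ where $|x-x_0|=R$, and on $\overline O\setminus O$, where $\tau=r=0$. A positive supremum of $W-\psi$ over $O$ would thus be attained at a point of $\Qc\setminus\Sigma$ at which $\psi$ is a test function, contradicting $\cP W\le0$. So $W\le\psi$ on $O$. As $\eps\to0$, the last term of $\psi$ tends to zero at every point of $O$. Therefore
\begin{equation}\label{eq:corner}
\limsup_{z\to(T,x_0)}W(z)\le1 .
\end{equation}

\emph{Step 2: the vertices.} Let $\beta\ge0$ be smooth on $(0,\infty)$, with $\beta(s)=-\log s$ near $0$ and $\beta(s)=0$ for $s\ge s_0$. Here $s_0$ is less than the distance from any vertex to any side that does not end at it. For a vertex $x_c$, the function $\beta(|x-x_c|)$ has a bounded Laplacian off $x_c$, and its normal derivative vanishes on every side.

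For each side $S$, take a point $x_S\in S$ and a smooth function $\chi_S\ge0$ on $\R^2$ whose zero set is the closed set $\partial\Omega\setminus S$. A series of bump functions provides one, and $\nabla\chi_S=0$ wherever $\chi_S=0$. With $\nu_S$ the normal of $S$, put
\[
\Psi:=\sum_{x_c\in\Gc}\beta(|x-x_c|)+\sum_S\chi_S(x)\,(x-x_S)\cdot\nu_S+K(1+\tau).
\]
Then $\Psi\to\infty$ at the vertices, and $\partial_\nu\Psi=\chi_S>0$ on $S$. For large $K$ we also have $\Psi\ge0$ and $\cP\Psi>0$ on $\Qc$.

Suppose that $W-1-\eps\Psi$ has a positive supremum for some $\eps>0$. A maximizing sequence cannot approach $[0,T]\times\Gc$, and by \eqref{eq:corner} it cannot approach $\{T\}\times\Ga$. So the supremum is attained in $\Qc$, necessarily off $\Sigma$. There $\eps\Psi$ is a test function, contradicting $\cP W\le0$. Hence $W\le1+\eps\Psi$ for every $\eps>0$, and $W\le1$. \qed

\subsection{Proof of Proposition~\ref{prop:extra} (extrapolation)}\label{app:extra}

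We first prove the substitute for the theorem on sums.

\begin{lemma}[Sums for the Laplacian]\label{lem:sum}
Let $O\subset\R\times\R^2$ be compact, let $f_1,f_2:O\to\R$ be upper semicontinuous, and let $\eta>0$. Suppose that $(z_1,z_2)$ maximizes
\begin{equation}\label{eq:double}
f_1(z)+f_2(z')-\frac{|z-z'|^2}{2\eta}\qquad\text{over }O\times O,
\end{equation}
and put $P_1=-P_2:=(z_1-z_2)/\eta$. Let $a_1,a_2$ be real numbers with $a_1+a_2>0$. Then, for $j=1$ or for $j=2$, there are points $\zeta_l\to z_j$ in $O$ and polynomials $\vartheta_l$ such that $f_j-\vartheta_l$ has a local maximum on $O$ at $\zeta_l$, and
\[
(\partial_t\vartheta_l,\nabla\vartheta_l)(\zeta_l)\to P_j,\qquad \Delta\vartheta_l\equiv a_j .
\]
\end{lemma}

\begin{proof}
On the closed unit ball of $\R\times\R^2$, define
\[
f_j^\eps(z):=\eps^{-2}\bigl(f_j(z_j+\eps z)-f_j(z_j)-\eps P_j\cdot z\bigr),
\]
with the value $-\infty$ if $z_j+\eps z\notin O$. Then $f_j^\eps(0)=0$, and the maximum property reads $f_1^\eps(z)+f_2^\eps(z')\le|z-z'|^2/(2\eta)$. So the functions
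\[
\phi_\eps(z):=\sup_{|z'|\le1}\Bigl\{f_1^\eps(z')-\frac{|z-z'|^2}{2\eta}\Bigr\}
\]
satisfy $f_1^\eps\le\phi_\eps\le-f_2^\eps$. They vanish at $0$ and are $(2/\eta)$-Lipschitz. By Arzel\`a--Ascoli, they converge uniformly to a continuous $\phi$ along a sequence $\eps\to0$.

Put $c:=(a_1+a_2)/8>0$. Trigonometric polynomials extend to harmonic polynomials, so there is a harmonic polynomial $q(x)$ with $|q(x)-\phi(0,x)|<c$ for $|x|=1$. Set
\[
\psi_1:=q+c+\frac{a_1}{4}(|x|^2-1)+Kt^2,\qquad
\psi_2:=-q+c+\frac{a_2}{4}(|x|^2-1)+Kt^2 .
\]
The inequalities $\phi<\psi_1$ and $-\phi<\psi_2$ hold on the equator $t=0$ of the unit sphere. By compactness they hold on the whole sphere once $K$ is large. So $f_j^\eps<\psi_j$ on the sphere, for both $j$ and all small $\eps$ in the sequence.

Now $\psi_1(0)+\psi_2(0)=0$, so for one $j$ we have $\psi_j(0)\le0=f_j^\eps(0)$. For this $j$, the maximum of $f_j^\eps-\psi_j$ is attained in the open unit ball. Undoing the scaling, we see that $f_j$ minus the polynomial $\zeta\mapsto P_j\cdot\zeta+\eps^2\psi_j((\zeta-z_j)/\eps)$ has a local maximum on $O$ within $\eps$ of $z_j$. There the polynomial has space--time gradient $P_j+O(\eps)$, and its Laplacian is $a_j$.
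\end{proof}

We turn to the proposition. The function $v+\mu(v-u)$ is bounded and lower semicontinuous, and it is at least $g$ on $\Sigma$ by Lemma~\ref{lem:data}. Its negative is $w=w_1+w_2$, with $w_1:=\mu u$ and $w_2:=-(1+\mu)v$. On $\Qc\setminus\Sigma$ we have $\cP w_j\le H_j(z,\nabla w_j)$, where
\[
H_1(z,p):=-\mu H\Bigl(z,\frac p\mu\Bigr),\qquad H_2(z,p):=(1+\mu)H\Bigl(z,\frac{-p}{1+\mu}\Bigr).
\]
Since $\frac{-p_2}{1+\mu}=\frac{\mu}{1+\mu}\,\frac{p_1}{\mu}+\frac{1}{1+\mu}(-p_1-p_2)$, convexity gives
\begin{equation}\label{eq:convex}
H_1(z,p_1)+H_2(z,p_2)\le H(z,-p_1-p_2).
\end{equation}

Let $\varphi$ be a test function for $w$ at $z_0\in\Qc\setminus\Sigma$, the maximum being strict on a compact neighborhood $O\subset\Qc\setminus\Sigma$. Shrink $O$ so that either it contains no wall point, or it lies on the inner side of the wall through $x_0$, meets no other side, and has $\nu\cdot\nabla\varphi>0$. Put $f_j:=w_j-\varphi/2$, and let $(z_1,z_2)$ maximize \eqref{eq:double}. Then
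\[
\frac{|z_1-z_2|^2}{2\eta}\le f_1(z_1)+f_2(z_2)-(f_1+f_2)(z_0).
\]
The right side is bounded, so $z_1-z_2\to0$ as $\eta\to0$. Upper semicontinuity and the strictness of the maximum then give
\begin{equation}\label{eq:penalty}
z_1,z_2\to z_0,\qquad |z_1-z_2|^2/\eta\to0 .
\end{equation}

Fix $\eta$ so small that $z_1$ and $z_2$ are interior to $O$ relative to $\Qc$. Write $P_j=(\pi_j,q_j)\in\R\times\R^2$, and put
\[
p_j:=q_j+\tfrac12\nabla\varphi(z_j),\qquad A_j:=-\pi_j+\tfrac12\cP\varphi(z_j)-H_j(z_j,p_j).
\]
If $z_j$ is a wall point, then $\nu\cdot q_j\ge0$, because the other point is on the inner side of the wall. So $\nu\cdot p_j>0$ in that case.

We claim that $A_1+A_2\le0$. Otherwise choose $a_j<A_j/D$ with $a_1+a_2>0$, and apply Lemma~\ref{lem:sum}. For large $l$, the function $\vartheta_l+\varphi/2$ is a test function for $w_j$ at $\zeta_l$. Indeed, $\zeta_l$ can then be a wall point only if $z_j$ is one, and the gradients tend to $p_j$. The inequality for $w_j$ gives $A_j\le Da_j$ in the limit $l\to\infty$, a contradiction.

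Since $\pi_1+\pi_2=0$, the claim and \eqref{eq:convex} at $z_2$ yield
\[
\tfrac12\bigl(\cP\varphi(z_1)+\cP\varphi(z_2)\bigr)\le H(z_2,-p_1-p_2)+\bigl[H_1(z_1,p_1)-H_1(z_2,p_1)\bigr].
\]
By (H4), the bracket is at most $\mu\,\omega_H(|z_1-z_2|)+L_H|z_1-z_2|\,|p_1|$. This tends to zero with $\eta$ by \eqref{eq:penalty}, because $|p_1|\le|z_1-z_2|/\eta+C$. Finally $q_1+q_2=0$, so $p_1+p_2\to\nabla\varphi(z_0)$. Hence $\cP\varphi(z_0)\le H(z_0,-\nabla\varphi(z_0))$, as Definition~\ref{def:solution} requires. \qed

\end{document}
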